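\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\dif}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]

\begin{document}
\title{Optimal rate among all derivative-free samplers for nearly spherical heavy-tailed target distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For spherical heavy-tailed targets in dimension $d$, the random-walk Metropolis (RWM) algorithm has rate $d^2$, and faster algorithms are known. We ask how much symmetry a faster algorithm needs. For normal scale mixtures whose components are spherical up to a relative error $\epsilon$, we prove that order $1+\epsilon^4d^2$ evaluations of the unnormalised density are necessary and sufficient to draw one sample at fixed accuracy. The lower bound applies to every algorithm. Moreover, for any fixed $\epsilon>0$, the RWM algorithm with normal increments is rate optimal among all derivative-free algorithms.
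\end{abstract}

\section{Introduction}

Many Markov chain Monte Carlo (MCMC) algorithms see their target only through the values of a function proportional to its density. The basic example is the random-walk Metropolis (RWM) algorithm, which adds a symmetric increment to the current state and spends one evaluation on deciding whether to move. For the standard normal distribution on $\R^d$ its rate, that is, the order of the number of iterations it needs, is $d$ \cite{RGG}. Kamatani \cite{K14} considered the heavy-tailed targets
\begin{equation}\label{eq:sph}
X|Y\sim N_d(0,YI_d),\qquad Y\sim Q,
\end{equation}
which include the Student distributions. Normal increments then give the rate $d^2$, and he showed that no increment distribution lowers the exponent. The mixed preconditioned Crank--Nicolson algorithm, however, has rate $d$ for the same targets \cite{K18}.

This suggests that $d^2$ is a defect of the random walk. But (\ref{eq:sph}) is exactly spherical, so that sampling from it is a one-dimensional problem. In this paper we ask how much of this symmetry is needed by \emph{any} algorithm that improves on $d^2$. We replace the covariance $YI_d$ by $YA_{\log Y}^{-1}$, where $A_s-I_d$ and its derivative in $s$ have operator norm at most $\epsilon$, and we let the mixing density differ from that of $Q$ by a factor of at most $2$. Call this class $\mathcal{P}^d(\epsilon)$. Let $N(d,\epsilon,\delta)$ be the least number of evaluations with which some algorithm samples from each of its members within total variation distance $\delta$. Precise definitions are in Section \ref{sec:pre}.

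\begin{theorem}\label{thm:sampling}
Let $Q$ satisfy Assumption \ref{ass}. There exists $\delta_0>0$ such that for every $\delta\in(0,\delta_0]$ there are $C$ and $d_0$, depending only on $Q$ and $\delta$, with
\[
C^{-1}(1+\epsilon^4d^2)\le 1+N(d,\epsilon,\delta)\le C(1+\epsilon^4d^2)
\]
for all $d\ge d_0$ and $0\le\epsilon\le1/4$. The lower bound holds even if only the first coordinate is to be sampled.
\end{theorem}

\noindent
Thus the cost is bounded exactly when $\epsilon=O(d^{-1/2})$, it is $O(d)$ exactly when $\epsilon=O(d^{-1/4})$, and any fixed $\epsilon>0$ brings back $d^2$. Theorem \ref{thm:rate} gives the same answer for the notion of rate used in \cite{K14}, where the chain starts in stationarity. For fixed $\epsilon$, the ordinary RWM algorithm is therefore optimal even against adaptive, non-reversible, tempered and particle methods.

The mechanism is the following. If $A_s=I_d+\theta(s)H$, the weight of the component $s$ contains the factor $\det(I_d+\theta(s)H)^{-1/2}$. For a Gaussian matrix $H$, a relative change of order $1/(\epsilon^2d)$ in the variance of its entries changes the weights by constant factors. One evaluation of the density reveals only one Gaussian linear functional of $H$, and it takes order $(\epsilon^2d)^2$ observations to detect such a change of variance.

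Recent work on heavy-tailed targets gives upper bounds for particular algorithms: for the RWM algorithm \cite{ALPW23,Qin}, and for samplers that map $\R^d$ to a sphere or a ball \cite{YLR,GLRY,MFY,BM}. The lower bounds of \cite{K14} and \cite{HMBE} concern the RWM algorithm and proximal samplers, respectively. Lower bounds for arbitrary algorithms are known for log-concave sampling \cite{CDLLN}, for normalising constants \cite{GLL}, for volumes \cite{RV}, and for mixtures with a hidden mode \cite{GLR}. We borrow the use of random quadratic forms from \cite{CDLLN}, and the idea that a determinant is hard to learn from \cite{RV}. Our targets have no hidden mode, since they decrease along every ray from the origin. Each component alone can be sampled with $O(d\log d)$ evaluations \cite{ALPW24}. To our knowledge, matching bounds over all algorithms were not available for a high-dimensional heavy-tailed class. Unlike the bound of \cite{K14}, ours is a worst case over a class, as any bound for all algorithms must be. Its hard targets are not elliptical: their shape varies with the scale.

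We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\|\mu-\nu\|_{\TV}=\sup_E|\mu(E)-\nu(E)|$, and $\KL$ for the Kullback--Leibler divergence. The density of $N_d(0,\Sigma)$ is $\phi_d(x;\Sigma)$, and $\gamma_d=N_d(0,I_d)$. The distribution function of $\gamma_1$ is $\Phi$, and $\mathcal{U}^d$ is the uniform distribution on the unit sphere of $\R^d$. Positive constants $c,C,D_0$ may change from line to line. They may depend on $Q$ and on the fixed parameters of a statement, but never on $d$, $\epsilon$ or the target.

\section{Preliminary}\label{sec:pre}
\subsection{Assumption for the target distribution}

We fix a probability measure $Q$ on $(0,\infty)$ and work on the logarithmic scale.

\begin{assumption}\label{ass}
If $Y\sim Q$, then $\log Y$ has a bounded, continuous and strictly positive density $q$ on $\R$.
\end{assumption}

This is weaker than the assumption in \cite{K14}, and it holds for every Student distribution. Let $W\sim\gamma_d$, and let $S$ be independent of $W$ with density $\tilde q$. Let $s\mapsto A_s$ be a continuously differentiable path of positive definite matrices. We consider
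\begin{equation}\label{eq:model}
P^d=\mathcal{L}(X),\qquad X=e^{S/2}Z,\qquad Z=A_S^{-1/2}W .
\end{equation}
For $0\le\epsilon\le1/4$, we say that this mixture has \emph{asymmetry at most} $\epsilon$ if
\[
\|A_s-I_d\|\le\epsilon,\qquad \|A_s'\|\le\epsilon\qquad(s\in\R).
\]
Its density $p^d(x)=\int\phi_d(x;e^sA_s^{-1})\tilde q(s)\dif s$ is then positive and smooth on $\R^d\setminus\{0\}$. The class $\mathcal{P}^d(\epsilon)$ consists of the mixtures with asymmetry at most $\epsilon$ and $q/2\le\tilde q\le2q$. It increases with $\epsilon$. Throughout, we put
\[
D=\epsilon^2d\le d/16 .
\]

\subsection{Cost and consistency of an algorithm}

An \emph{input} is a function $\tilde p$ equal to $p^d$ times an unknown positive constant. An algorithm knows $d$, $\epsilon$ and $Q$. It evaluates $\tilde p$ at non-zero points, each chosen measurably from the previous answers and independent randomness. Its cost is the maximal number of evaluations, and all other computation is free. Thus $N(d,\epsilon,\delta)$ is the least cost of an algorithm whose output $\hat X$ satisfies $\|\mathcal{L}(\hat X)-P^d\|_{\TV}\le\delta$ for every input with $P^d\in\mathcal{P}^d(\epsilon)$.

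An \emph{iterative algorithm} receives in addition an exact draw $X_0^d\sim P^d$. It then produces $X_1^d,X_2^d,\ldots$, using a number of evaluations per iteration that is bounded uniformly in $d$. The sequence need not be Markov or stationary. The next definition is that of \cite{K14}, required over a class of targets.

\begin{definition}[Consistency]
An iterative algorithm is weakly consistent on $\mathcal{P}^d(\epsilon_d)$ with rate $\alpha(d)$ if
\[
\frac1{M(d)}\sum_{m=0}^{M(d)-1}f_d(X_m^d)-P^d(f_d)\overset{p}{\to}0
\]
for every sequence of inputs with $P^d\in\mathcal{P}^d(\epsilon_d)$ and every $M(d)\to\infty$ with $\alpha(d)/M(d)\to0$. Here $f_d$ is any fixed bounded continuous function of $k$ variables, $k\in\mathbb{N}$, applied to $k$ coordinates that may depend on $d$.
\end{definition}

\subsection{Metropolis algorithms in polar coordinates}

We identify $x\ne0$ with $t=\log(\|x\|^2/d)$ and $u=x/\|x\|$, and write $(T,U)$ for the coordinates of $X$. With respect to $\dif s\,\dif t\,\mathcal{U}^d(\dif u)$, the triple $(S,T,U)$ has density
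\begin{equation}\label{eq:joint}
\varpi(s,t,u)\propto\tilde q(s)\|z\|^d\phi_d(z;A_s^{-1}),\qquad z=\sqrt{de^{t-s}}\,u .
\end{equation}
The density of $(T,U)$ is proportional to $\|x\|^dp^d(x)$.

Suppose that $D\ge1$. Let $\xi\sim\gamma_d$, and let $k$ be independent and uniform on $[-1/D,1/D]$. The \emph{polar walk} proposes
\[
t^*=t+k,\qquad u^*=\frac{u+\xi/\sqrt{Dd}}{\|u+\xi/\sqrt{Dd}\|},
\]
and accepts with probability $\min\{1,\|x^*\|^dp^d(x^*)/(\|x\|^dp^d(x))\}$. The density of $u^*$ depends only on the angle between $u$ and $u^*$, so this is a Metropolis algorithm for $P^d$. The \emph{spherical walk} is the same algorithm with $k=0$. At a given $t$ its target is $P_t^d=\mathcal{L}(U|T=t)$. Both walks are made lazy: at each step they do nothing with probability $1/2$. Separating the radius from the direction is an old device; see for example \cite{RR}.

The RWM algorithm proposes $x^*=x+l\xi/\sqrt d$ for a fixed $l>0$. It needs no laziness, because its kernel is a positive operator on $L^2(P^d)$. Indeed, $\min\{p^d(x),p^d(x')\}\phi_d(x-x';l^2I_d/d)$ is a product of positive semidefinite kernels.

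\section{Main results}
\subsection{Lower bound for arbitrary algorithms}

We first show that a bounded change of the logarithm of the mixing density can be hidden from every algorithm of cost $cD^2$. Let $g:\R\to[1,\infty)$ be continuously differentiable with $L=\|g\|_\infty+\|g'\|_\infty<\infty$. Put $g_0=0$, $g_1=g$ and
\[
\kappa_i=\int e^{g_i(s)}q(s)\dif s,\qquad q_i=e^{g_i}q/\kappa_i\qquad(i=0,1).
\]
The proof uses the Gaussian matrix $G$, the function $\Lambda$ and the number $m_d$ of Appendix \ref{app:goe}.

\begin{proposition}\label{prop:lower}
Let $0<\eta\le1/20$. There exist $c$ and $D_0$ such that, for $D\ge D_0$, there are random inputs $\tilde p_0,\tilde p_1$ with the following properties.
\begin{enumerate}
\item[(i)] Every realisation of $\tilde p_i$ defines a mixture (\ref{eq:model}) with asymmetry at most $\eta\epsilon$ and $|\log(\tilde q/q_i)|\le2\eta$.
\item[(ii)] For any algorithm of cost at most $cD^2$, the laws of the output under $\tilde p_0$ and $\tilde p_1$ are within $3\eta$ in total variation.
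\item[(iii)] If such an algorithm also receives one exact draw from the target and outputs a guess of $i$, then its two error probabilities sum to at least $1/(4\kappa_1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
\begin{enumerate}
\item[(a)] The construction. Set
\[
\theta_*=\frac{\eta^2\epsilon}{24L},\quad \vartheta=\frac{\theta_*}{2L},\quad \theta(s)=\vartheta\sqrt{g(s)},\quad \sigma_0=1,\quad \sigma_1^2=1+\frac4{m_d\vartheta^2}.
\]
For large $D$ we have $m_d\ge d/2$, and hence $\sigma_1^2-1\le C/D\le1$. In particular $\sigma_i\theta(s)\le\theta_*$ and $\sigma_i|\theta'(s)|\le\theta_*$. For a symmetric matrix $B$ with $\|B\|\le9$, let
\[
\err(B)=\sup_{0\le\theta\le\theta_*}|\log\det(I_d+\theta B)-\Lambda(\theta)|,
\]
and define
\[
\mathcal{G}=\{\|B\|\le3,\ \err(B)\le\eta/2\},\qquad \mathcal{G}'=\{\|B\|\le9,\ \err(B)\le\eta\}.
\]
By Lemma \ref{lem:det} and Markov's inequality, for large $D$,
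\[
\PP(G\notin\mathcal{G})\le\PP(\|G\|>3)+12\theta_*/\eta\le\eta .
\]
Let $\nu_i=\mathcal{L}(\sigma_iG)$ and $\mathcal{H}_i=\sigma_i\mathcal{G}'$. For $x\neq0$ and $|r|\le18$ put
\[
\Psi(x,r)=\int\exp\Big\{\frac{\Lambda(\theta(s))}2-\frac{\theta(s)\|x\|^2r}{2e^s}\Big\}\phi_d(x;e^sI_d)\,q(s)\dif s ,
\]
which is finite, and put $\Psi(x,r)=1$ for $|r|>18$. This function does not depend on $i$. We take
\[
\tilde p_i(x)=\Psi(x,u^\top Hu),\qquad H\sim\nu_i(\,\cdot\,|\mathcal{H}_i),\qquad u=x/\|x\| .
\]

\item[(b)] Proof of (i). With $A_s=I_d+\theta(s)H$ we have
\begin{align*}
\tilde p_i(x)&=\int\phi_d(x;e^sA_s^{-1})\,\omega_H(s)q(s)\dif s,\\
\log\omega_H(s)&=\tfrac12\{\Lambda(\theta(s))-\log\det(I_d+\theta(s)H)\}.
\end{align*}
The asymmetry is at most $9\theta_*\le\eta\epsilon$. Since $H/\sigma_i\in\mathcal{G}'$, the number $\log\omega_H(s)$ is within $\eta/2$ of $\{\Lambda(\theta(s))-\Lambda(\sigma_i\theta(s))\}/2$. The latter vanishes for $i=0$. For $i=1$, integrating (\ref{eq:Lambda}) shows that it lies between $g(s)$ and $(1+12\theta_*^2)g(s)\le g(s)+\eta/2$, because $m_d\theta(s)^2(\sigma_1^2-1)/4=g(s)$. Hence $|\log\omega_H-g_i|\le\eta$. The total mass $\kappa_H=\int\omega_Hq$ therefore satisfies
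\begin{equation}\label{eq:mass}
e^{-\eta}\kappa_i\le\kappa_H\le e^{\eta}\kappa_i\qquad(H\in\mathcal{H}_i),
\end{equation}
and (i) follows from $\tilde q=\omega_Hq/\kappa_H$.

\item[(c)] Proof of (ii). An evaluation at $x$ is a known function of $x$ and of the linear functional $u^\top Hu$ of $H$. If $H$ is drawn from $\nu_i$ without conditioning, Lemma \ref{lem:adaptive} bounds the distance between the two output laws after $n$ evaluations by
\begin{equation}\label{eq:info}
\sqrt n\,(\sigma_1^2-1)\le C\sqrt n/D\le\eta,
\end{equation}
provided that $n\le cD^2$. Conditioning on $\mathcal{H}_i$ changes each law by at most $\eta$.

\item[(d)] A rank-one estimate. Let $B\in\mathcal{G}$, $\|u\|=1$, $|y|\le6$ and $0\le\theta\le\theta_*$. Then
\[
\frac{\det(I_d+\theta(B+yuu^\top))}{\det(I_d+\theta B)}=1+\theta y\,u^\top(I_d+\theta B)^{-1}u .
\]
The logarithm of the right-hand side has modulus at most $24\theta_*\le\eta/2$, so $B+yuu^\top\in\mathcal{G}'$. The conditional law $\nu_i^{u,r}=\nu_i(\,\cdot\,|u^\top Hu=r)$ is that of $\sigma_i\{G+(r/\sigma_i-u^\top Gu)uu^\top\}$. Consequently
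\begin{equation}\label{eq:cond}
\nu_i^{u,r}(\mathcal{H}_i)\ge1-\eta\qquad(|r|\le3).
\end{equation}

\item[(e)] Proof of (iii). By (\ref{eq:mass}), the joint law of $H$ and the exact draw is
\[
\frac{1_{\mathcal{H}_i}(H)\Psi(x,u^\top Hu)}{\nu_i(\mathcal{H}_i)\kappa_H}\nu_i(\dif H)\dif x
\ge\frac{1_{\mathcal{H}_i}(H)\Psi(x,u^\top Hu)}{e^\eta\kappa_i}\nu_i(\dif H)\dif x .
\]
Let $e_i(x,r)$ be the probability that the guess differs from $i$ when the algorithm is handed $x$ and $H\sim\nu_i^{u,r}$. Under $\nu_i$ we have $u^\top Hu\sim N(0,2\sigma_i^2/d)$. Thus by (\ref{eq:cond}) the $i$-th error probability is at least $e^{-\eta}\int(e_i-\eta)^+\dif\chi_i$, where
\[
\chi_i(\dif x,\dif r)=\kappa_i^{-1}1_{\{|r|\le3\}}\Psi(x,r)\phi_1(r;2\sigma_i^2/d)\dif x\,\dif r .
\]
Since $1\le\sigma_1\le2$ and $\kappa_1\ge\kappa_0=1$, both $\chi_0$ and $\chi_1$ dominate $\chi_0/(2\kappa_1)$. The mass of $\chi_0$ is at least $\int_{\mathcal{G}}\kappa_H\,\nu_0(\dif H)\ge e^{-\eta}(1-\eta)$. Finally, Lemma \ref{lem:adaptive} on the orthogonal complement of $uu^\top$, together with (\ref{eq:info}), gives $e_0+e_1\ge1-\eta$. The two error probabilities therefore sum to at least
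\[
\frac{e^{-2\eta}(1-\eta)(1-3\eta)}{2\kappa_1}\ge\frac1{4\kappa_1}.
\]
\end{enumerate}
\end{proof}

Every probability density on $\R$ is an $L^1$ limit of densities of the form $q_1$. Thus, for example, a target whose mixing law is close to that of the Cauchy distribution cannot be told from one whose mixing law is concentrated near $1$ at cost $o(D^2)$.

Note also that $\nabla\tilde p_i(x)$ is a function of $x$ and of the $d$ linear functionals $Hx$. The proposition therefore remains true if gradients are available at cost $d$ each. So for fixed $\epsilon$, the proof of Theorem \ref{thm:sampling} below shows that order $d$ gradient evaluations are necessary. For well-conditioned log-concave targets with a known mode, $d^{o(1)}$ of them suffice \cite{OAI}.

\subsection{Upper bound for Metropolis algorithms}

In this section $D\ge1$ and $P^d\in\mathcal{P}^d(\epsilon)$. \emph{Whenever the RWM algorithm is concerned we take $\epsilon=1/4$, so that $D=d/16$.} This covers all smaller $\epsilon$. For each of the three algorithms, $R$ is the proposal kernel and $\acc(x)$ is the probability that a proposal from $x$ is accepted. We will verify the conditions of Lemma \ref{lem:cond}.

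For $\lambda\ge1$, the Chernoff bound gives $r_\lambda>1$ such that
\[
\mathcal{W}_\lambda=\{w:r_\lambda^{-1}\le\|w\|^2/d\le r_\lambda\}
\quad\text{satisfies}\quad \gamma_d(\mathcal{W}_\lambda^c)\le e^{-\lambda d}
\]
for all $d$. Given $(s,w)$, we define $z=A_s^{-1/2}w$ and $x=e^{s/2}z$, with coordinates $(t,u)$. Note that $|t-s|\le C$ when $w\in\mathcal{W}_\lambda$.

\begin{lemma}\label{lem:prop}
Let $a,\lambda\ge1$. If $|s|,|s'|\le a$ and $w,w'\in\mathcal{W}_\lambda$, then
\[
\|R(x,\cdot)-R(x',\cdot)\|_{\TV}\le C\big(\sqrt D\,\|w-w'\|+D|s-s'|\big).
\]
For the spherical walk we assume here that $t=t'$.
\end{lemma}

\begin{proof}
The power series of $(1+y)^{-1/2}$ gives $\|A_s^{-1/2}-A_{s'}^{-1/2}\|\le\epsilon|s-s'|$. Hence
\[
\|z-z'\|\le C(\|w-w'\|+\sqrt D|s-s'|).
\]
Since $\|z\|$ and $\|z'\|$ are of order $\sqrt d$, both $\|u-u'\|$ and $|(t-s)-(t'-s')|$ are at most $C\|z-z'\|/\sqrt d$. Also $\|x-x'\|\le C(\|z-z'\|+\sqrt d|s-s'|)$. The distance between the proposals is at most $\sqrt{Dd}\,\|u-u'\|+D|t-t'|$ for the two walks, and at most $\sqrt d\,\|x-x'\|/l$ for the RWM algorithm. In each case it is at most $C(\sqrt D\|z-z'\|+D|s-s'|)$.
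\end{proof}

The next lemma bounds the acceptance probability outside an exceptional set. The set has to be exponentially small in $D$, at an arbitrary rate, to allow for a start far from equilibrium.

\begin{lemma}\label{lem:acc}
For $a,\lambda\ge1$ there is a constant $\beta\in(0,1]$ such that, for each of the three algorithms,
\[
\PP(|T|\le a,\ \acc(X)<\beta)\le10e^{-\lambda D}.
\]
\end{lemma}

\begin{proof}
\begin{enumerate}
\item[(a)] Reduction to one component. Consider first the two walks, with $(\xi,k)$ independent of $(S,W)$, and put
\[
\ell=\log\varpi(S+k,T+k,U^*)-\log\varpi(S,T,U).
\]
The minimum of two integrals dominates the integral of the minimum. Applying this to $\int\varpi(s,t,u)\dif s$ and $\int\varpi(s+k,t+k,u^*)\dif s$, we obtain
\[
\acc(X)\ge\E[\min\{1,e^\ell\}|X].
\]
We will find an event $\mathcal{A}$, determined by $(S,W,k)$, such that $\PP(\mathcal{A}^c)\le5e^{-\lambda D}$ and
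\begin{equation}\label{eq:goal}
\PP(\ell\ge-C|S,W,k)\ge1/2\quad\text{on }\mathcal{A}\cap\{|T|\le a\}.
\end{equation}
Then $\acc(X)\ge e^{-C}\PP(\mathcal{A}|X)/2$ on $\{|T|\le a\}$, and Markov's inequality gives the claim with $\beta=e^{-C}/4$.

\item[(b)] The event $\mathcal{A}$. Set
\begin{align*}
M_1&=D\,A_S^{-1/2}(A_{S+k}-A_S)A_S^{-1/2},\\
M_2&=A_S^{-1/2}\big(A_{S+k}-d^{-1}\tr(A_{S+k})I_d\big)A_S^{-1/2}.
\end{align*}
Then $\|M_1\|\le4\epsilon/3$ and $\|M_2\|\le8\epsilon/3$. The middle factor of $M_2$ has trace zero and $\|A_S^{-1}-I_d\|\le4\epsilon/3$, so $|\tr M_2|\le3D$. Both matrices are independent of $W$. Diagonalising them and using $-\frac12\log(1-2y)-y\le2y^2$ for $|y|\le1/4$, we get
\[
\E\exp\big(|W^\top M_jW-\tr M_j|/4\big)\le2e^{2D}.
\]
Let $\mathcal{A}$ be the event that $W\in\mathcal{W}_\lambda$ and $|W^\top M_jW-\tr M_j|\le4(\lambda+2)D$ for $j=1,2$. Then $\PP(\mathcal{A}^c)\le5e^{-\lambda D}$. On $\mathcal{A}\cap\{|T|\le a\}$ we have $|S|\le C$ and $c\le\|Z\|^2/d\le C$.

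\item[(c)] Proof of (\ref{eq:goal}). Let $\bar A=A_{S+k}-(U^\top A_{S+k}U)I_d$, so that $\|\bar A\|\le2\epsilon$ and $U^\top\bar AU=0$. By (\ref{eq:joint}),
\begin{align*}
\ell={}&\log\frac{\tilde q(S+k)}{\tilde q(S)}
+\frac12\Big\{\log\det\Big(I_d+\frac{M_1}D\Big)-\frac{W^\top M_1W}D\Big\}\\
&-\frac{\|Z\|^2}{2d}\cdot\frac{2\sqrt{d/D}\;\xi^\top\bar AU+\xi^\top\bar A\xi/D}{\|U+\xi/\sqrt{Dd}\|^2}.
\end{align*}
We work on $\mathcal{A}\cap\{|T|\le a\}$. The first term is at least $-C$ by Assumption \ref{ass}. So is the second, because
\[
\log\det(I_d+M_1/D)\ge\tr M_1/D-\|M_1\|_F^2/D^2,\qquad\|M_1\|_F^2\le2D .
\]
Given $(S,W,k)$, the numerator of the last fraction has variance at most $16+8/D\le24$, and its mean
\[
\frac{\tr\bar A}D=-\frac d{\|Z\|^2}\,\frac{W^\top M_2W}D
\]
is bounded by $C$ in modulus. By Chebyshev's inequality the numerator is within $10$ of its mean with probability at least $3/4$. Since $Dd\ge16$, the denominator is at least $1/4$ unless $\xi^\top U<-2$, which has probability less than $1/4$. This proves (\ref{eq:goal}).

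\item[(d)] The RWM algorithm. Repeat (a) with the Lebesgue density of $(S,X)$ and $k=0$. Now
\[
\ell=-e^{-S}\Big(\frac l{\sqrt d}\,\xi^\top A_SX+\frac{l^2}{2d}\,\xi^\top A_S\xi\Big).
\]
With $\mathcal{A}=\{W\in\mathcal{W}_\lambda\}$, the conditional mean of $|\ell|$ is at most $C$ on $\mathcal{A}\cap\{|T|\le a\}$, and (\ref{eq:goal}) follows.
\end{enumerate}
\end{proof}

\begin{proposition}\label{prop:warm}
Let $K$ be the kernel of the polar walk or of the RWM algorithm. For $M\ge1$ and $\delta>0$ there exist $C$ and $D_0$ such that
\[
\|\nu K^n-P^d\|_{\TV}\le\delta
\]
whenever $D\ge D_0$, $n\ge CD^2$ and $\nu\le MP^d$ is a probability measure.
\end{proposition}

\begin{proof}
Choose $a\ge1$ with $\int_{|s|\ge a}q\le\delta^2/(16M^2)$. On $\{|S|<a,\ W\in\mathcal{W}_1\}$ we have $|T|\le a'$ for a constant $a'$. Take $\beta$ from Lemma \ref{lem:acc} for $a'$ and $\lambda=1$. For $v=(v_0,w)\in\R^{1+d}$ put
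\[
s=a(2\Phi(v_0)-1),\qquad F(v)=e^{s/2}A_s^{-1/2}w .
\]
Under $\gamma_{d+1}$ the variable $s$ is uniform on $(-a,a)$. Let $\mu$ be the restriction of $2a\tilde q(s)\gamma_{d+1}(\dif v)$ to
\[
B=\{v:w\in\mathcal{W}_1,\ \acc(F(v))\ge\beta\}.
\]
Conditions (i) and (ii) of Lemma \ref{lem:cond} hold with a constant $b$. Since $s$ is a Lipschitz function of $v_0$, Lemma \ref{lem:prop} gives condition (iii) with $\Delta=c/D$. By Lemma \ref{lem:acc},
\[
1-\mu(B)\le\delta^2/(8M^2)+Ce^{-D},\qquad\gamma_{d+1}(B^c)\le Ce^{-D}.
\]
Lemma \ref{lem:cond} now yields
\[
\|\nu K^n-P^d\|_{\TV}^2\le Me^{-cn/D^2}+\delta^2/4+CDe^{-D},
\]
which proves the claim.
\end{proof}

It remains to produce such an initial distribution at cost $O(D^2)$.

\begin{proposition}\label{prop:cold}
There is a constant $M_0$, depending only on $Q$, such that the measure $\nu=1_{[0,1]}(t)\dif t\,P_t^d(\dif u)$ satisfies $\nu\le M_0P^d$. Start the spherical walk from $1_{[0,1]}(t)\dif t\,\mathcal{U}^d(\dif u)$. For $\delta>0$ there exist $C$ and $D_0$ such that its law after $n\ge CD^2$ steps is within $\delta$ of $\nu$ in total variation, whenever $D\ge D_0$.
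\end{proposition}

\begin{proof}
\begin{enumerate}
\item[(a)] Conditioning on the radius. For fixed $w\ne0$, the map
\[
s\mapsto t=s+\log(w^\top A_s^{-1}w/d)
\]
has derivative in $[2/3,4/3]$, because $\|A_s^{-1/2}A_s'A_s^{-1/2}\|\le1/3$. Let $s(t,w)$ be its inverse. Then $(T,W)$ has density $\tilde q(s(t,w))\partial_ts(t,w)$ with respect to $\dif t\,\gamma_d(\dif w)$. This density is at most $3\|q\|_\infty$, and it is bounded below by a positive constant on $[0,1]\times\mathcal{W}_\lambda$. Taking $\lambda=1$, we see that the density of $T$ lies between $1/M_0$ and $3\|q\|_\infty$ on $[0,1]$, where $M_0$ depends only on $Q$. This proves the first claim.

It also follows that, for $t\in[0,1]$, the density of $\mathcal{L}(W|T=t)$ with respect to $\gamma_d$ lies in $[1/b,b]$ on $\mathcal{W}_\lambda$, where $b$ depends only on $Q$ and $\lambda$. The lower bound on the derivative further gives
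\begin{equation}\label{eq:slip}
|s(t,w)-s(t,w')|\le C\|w-w'\|/\sqrt d\qquad(w,w'\in\mathcal{W}_\lambda).
\end{equation}

\item[(b)] The initial distribution. Let $\bar P^d$ be the mixture with the same $\tilde q$ and with $A_s\equiv I_d$. Then
\[
\KL(\bar P^d|P^d)\le\sup_s\tfrac12\{\tr(A_s-I_d)-\log\det A_s\}\le D/2 .
\]
Under $\bar P^d$ the direction is uniform and independent of $T$, and the density of $T$ is at least $1/M_0$ on $[0,1]$ by (a). The chain rule gives
\[
\int_0^1\KL(\mathcal{U}^d|P_t^d)\dif t\le M_0D/2 .
\]
Let $f_t=\dif\mathcal{U}^d/\dif P_t^d$ and $\rho_t=\mathcal{U}^d(f_t>e^{mD})$. We have $\int(\log f_t)^+\dif\mathcal{U}^d\le\KL(\mathcal{U}^d|P_t^d)+1$. So we can fix $m\ge1$, depending only on $Q$ and $\delta$, such that $\int_0^1\rho_t\dif t\le\delta/2$. The probability measure
\[
\nu_t=1_{\{f_t\le e^{mD}\}}\mathcal{U}^d+\rho_tP_t^d
\]
is within $\rho_t$ of $\mathcal{U}^d$ and satisfies $\nu_t\le2e^{mD}P_t^d$.

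\item[(c)] Mixing on each sphere. Put $\lambda=2m+1$, and take $\beta$ from Lemma \ref{lem:acc} with $a=1$. For $t\in[0,1]$, let $F_t(w)$ be the direction of $A_{s(t,w)}^{-1/2}w$. Let $\mu_t$ be the restriction of $\mathcal{L}(W|T=t)$ to
\[
B_t=\{w\in\mathcal{W}_\lambda:\acc(t,F_t(w))\ge\beta\}.
\]
By (a), conditions (i) and (ii) of Lemma \ref{lem:cond} hold for the target $P_t^d$. By Lemma \ref{lem:prop}, (\ref{eq:slip}) and $D/\sqrt d\le\sqrt D$, condition (iii) holds with $\Delta=c/\sqrt D$. Lemma \ref{lem:acc} and (a) give
\[
\int_0^1\{1-\mu_t(B_t)\}\dif t\le Ce^{-\lambda D},\qquad
\gamma_d(B_t^c)\le e^{-\lambda d}+b\{1-\mu_t(B_t)\}.
\]
Apply Lemma \ref{lem:cond} to $\nu_t$, integrate over $t$ and use Jensen's inequality. The distance to $\nu$ after $n$ steps is at most
\[
\frac\delta2+\Big(2e^{mD-cn/D}+C\sqrt D\,e^{(2m-\lambda)D}\Big)^{1/2}.
\]
Since $2m-\lambda=-1$, this is at most $\delta$ when $D$ and $n/D^2$ are large.
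\end{enumerate}
\end{proof}

\subsection{Optimality among all algorithms}

\begin{proof}[Proof of Theorem \ref{thm:sampling}]
For the upper bound, run the spherical walk as in Proposition \ref{prop:cold}, and then the polar walk. By Propositions \ref{prop:cold} and \ref{prop:warm}, each used with accuracy $\delta/2$, this costs at most $CD^2$ when $D\ge D_0$. If $D<D_0$ and $d\ge16D_0$, we increase $\epsilon$ to $\sqrt{D_0/d}$ and obtain a bounded cost.

For the lower bound we may assume that $D$ is large. Take $g=1+\Phi/2$ and $f(x)=e^{-x_1^2/2}$, and set
\[
\tau_i=\int(1+e^s)^{-1/2}q_i(s)\dif s,\qquad\delta_0=(\tau_0-\tau_1)/8 .
\]
Here $\delta_0>0$, because $g$ is strictly increasing and $(1+e^s)^{-1/2}$ is strictly decreasing. The targets in Proposition \ref{prop:lower} belong to $\mathcal{P}^d(\epsilon)$, since $e^{1/2+2\eta}\le2$. They satisfy
\[
P^d(f)=\int\big(1+e^s(A_s^{-1})_{11}\big)^{-1/2}\tilde q(s)\dif s=\tau_i+O(\eta).
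\]
Fix $\eta\le\delta_0/3$ so small that, for every realisation of $\tilde p_i$,
\begin{equation}\label{eq:sep}
|P^d(f)-\tau_i|\le\delta_0 .
\end{equation}
Suppose that an algorithm of cost at most $cD^2$ samples the first coordinate within $\delta_0$. Then $\E f(\hat X)$ is within $2\delta_0$ of $\tau_i$ under $\tilde p_i$. Proposition \ref{prop:lower}(ii) gives $8\delta_0\le4\delta_0+3\eta\le5\delta_0$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:rate}
Let $Q$ satisfy Assumption \ref{ass}, and let $0<\epsilon_d\le1/4$ with $\epsilon_d^2d\to\infty$. If an iterative algorithm is weakly consistent on $\mathcal{P}^d(\epsilon_d)$ with rate $\alpha(d)$, then
\[
\liminf_{d\to\infty}\frac{\alpha(d)}{\epsilon_d^4d^2}>0 .
\]
The polar walk attains the rate $\epsilon_d^4d^2$. The RWM algorithm with increments $N_d(0,l^2I_d/d)$ has rate $d^2$ for every $l>0$, and so is optimal among all iterative algorithms when $\liminf\epsilon_d>0$.
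\end{theorem}

\begin{proof}
Suppose that $\alpha(d)=o(D^2)$ along a subsequence. Choose $M(d)\to\infty$ with $\alpha(d)/M(d)\to0$, and with $M(d)=o(D^2)$ along that subsequence. Take $g,f,\eta$ as in the preceding proof. Guess $i=0$ exactly when the average of $f(X_m^d)$ over $m<M(d)$ exceeds $(\tau_0+\tau_1)/2$. By Proposition \ref{prop:lower}(iii), for each large $d$ in the subsequence there is an input on which this guess is wrong with probability at least $1/(8\kappa_1)$. By (\ref{eq:sep}), the average then differs from $P^d(f)$ by at least $3\delta_0$. This contradicts weak consistency.

Conversely, let $K$ be either kernel in Proposition \ref{prop:warm}, and let $0\le f\le1$ be measurable. The probability measure $\nu=(1+f)P^d/(1+P^d(f))$ is at most $2P^d$. So for any $\delta>0$, large $d$ and $n\ge CD^2$,
\[
|\mathrm{Cov}(f(X_0^d),f(X_n^d))|=(1+P^d(f))\,|\nu K^nf-P^d(f)|\le2\delta .
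\]
The average over $M(d)$ iterations thus has variance at most $2\delta+CD^2/M(d)$. Since $\delta$ is arbitrary, the algorithm is weakly consistent with rate $D^2$. For the RWM algorithm, $D=d/16$.
\end{proof}

\appendix

\section{Conductance with an exceptional set}

The following lemma is a version of the $s$-conductance method of Lov\'asz and Simonovits \cite{LS}. Step (a) is the close coupling argument of \cite{ALPW24}, and step (c) is a weak Cheeger inequality as in \cite{ALPW23}. We use a standard consequence of the Gaussian isoperimetric inequality \cite{Bor}: if Borel sets $B_1,B_2\subset\R^N$ are at distance at least $\Delta$, then
\begin{equation}\label{eq:iso}
\gamma_N((B_1\cup B_2)^c)\ge\frac\Delta2\min\{\gamma_N(B_1),\gamma_N(B_2)\}.
\end{equation}

Let $\pi$ have a positive density $h$ with respect to a measure for which a proposal kernel $R$ is reversible, and let $K_*$ be the Metropolis kernel. Let $K=(I+K_*)/2$. If $K_*$ is a positive operator, we also allow $K=K_*$.

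\begin{lemma}\label{lem:cond}
Let $F$ be a measurable map from a Borel set $B\subset\R^N$ to the state space, and let $\mu$ be a measure on $B$. Suppose that for some $b\ge1$ and $\beta,\Delta\in(0,1]$:
\begin{enumerate}
\item[(i)] $\mu\circ F^{-1}\le\pi$, and $b^{-1}\gamma_N\le\mu\le b\gamma_N$ on $B$;
\item[(ii)] $\acc(F(v))\ge\beta$ for $v\in B$;
\item[(iii)] $\|R(F(v),\cdot)-R(F(v'),\cdot)\|_{\TV}\le\beta/2$ for $v,v'\in B$ with $\|v-v'\|\le\Delta$.
\end{enumerate}
Put $\Theta=48b^2/(\beta\Delta)$ and $\zeta=1-\mu(B)+2b\gamma_N(B^c)/\Delta$. Then every probability measure $\nu\le M\pi$ satisfies
\[
\|\nu K^n-\pi\|_{\TV}^2\le Me^{-n/(2\Theta^2)}+2\zeta M^2 .
\]
\end{lemma}

\begin{proof}
\begin{enumerate}
\item[(a)] Let $x=F(v)$ and $x'=F(v')$ be as in (iii), with $h(x)\ge h(x')$. Both $K_*(x,\cdot)$ and $K_*(x',\cdot)$ dominate the measure $\min\{1,h/h(x)\}\,(R(x,\cdot)\wedge R(x',\cdot))$, whose mass is at least $\beta/2$. Their total variation distance is therefore at most $1-\beta/2$.

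\item[(b)] Partition the state space into $E_1,E_2$, and let $J(E_1)=\int_{E_1}K(x,E_2)\pi(\dif x)$. Put
\[
B_j=\{v\in B:F(v)\in E_j,\ K_*(F(v),E_j^c)<\beta/4\}\quad(j=1,2)
\]
and $B_3=B\setminus(B_1\cup B_2)$. By reversibility, $\mu(B_3)\le16J(E_1)/\beta$. By (a), $B_1$ and $B_2$ are at distance at least $\Delta$. Hence (\ref{eq:iso}) gives
\[
\min_j\mu(B_j)\le\frac{2b}\Delta\{b\mu(B_3)+\gamma_N(B^c)\}.
\]
Since $\pi(E_j)\le\mu(B_j)+\mu(B_3)+1-\mu(B)$, we obtain
\begin{equation}\label{eq:cheeger}
\min\{\pi(E_1),\pi(E_2)\}\le\Theta J(E_1)+\zeta .
\end{equation}

\item[(c)] Let $0\le f\le M$ have median $m$. Put $\psi=(f-m)|f-m|$, $V=\pi(|\psi|)$ and $\mathcal{E}(f)=\frac12\E(f(X_1)-f(X_0))^2$, where $(X_0,X_1)$ is a stationary step of $K$. Apply (\ref{eq:cheeger}) to $\{\psi>r\}$ and integrate over $-m^2\le r\le(M-m)^2$. We have
\[
|\psi(x)-\psi(x')|\le|f(x)-f(x')|\,(|f(x)-m|+|f(x')-m|),
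\]
so the Cauchy--Schwarz inequality yields
\[
V\le\frac\Theta2\E|\psi(X_1)-\psi(X_0)|+\zeta M^2\le\Theta\sqrt{2\mathcal{E}(f)V}+\zeta M^2 .
\]
Thus $\Var_\pi f\le V\le2\Theta^2\mathcal{E}(f)+2\zeta M^2$. Positivity of $K$ gives $\Var_\pi(Kf)\le\Var_\pi f-\mathcal{E}(f)$. Hence $V_n=\Var_\pi(K^n\,\dif\nu/\dif\pi)$ satisfies
\[
V_{n+1}-2\zeta M^2\le\Big(1-\frac1{2\Theta^2}\Big)(V_n-2\zeta M^2).
\]
The claim follows from $V_0\le M$ and $\|\nu K^n-\pi\|_{\TV}^2\le V_n$.
\end{enumerate}
\end{proof}

\section{Gaussian matrices}\label{app:goe}
\subsection{The log-determinant}

Equip the symmetric $d\times d$ matrices with the Frobenius inner product, and let $G$ be $\sqrt{2/d}$ times a standard normal vector in this space. Then $\PP(\|G\|>3)\to0$ as $d\to\infty$ \cite{DS}. Write $\E'$ for expectation conditional on $\|G\|\le3$, and set
\[
m_d=\E'\tr G^2,\qquad\Lambda(\theta)=\E'\log\det(I_d+\theta G)\qquad(0\le\theta\le1/6).
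\]
Since $\tr G^2/d\to1$ in probability, $m_d\ge d/2$ for large $d$.

\begin{lemma}\label{lem:det}
For $0\le\theta\le1/6$,
\begin{equation}\label{eq:Lambda}
\theta m_d\le-\Lambda'(\theta)\le(1+12\theta^2)\theta m_d .
\end{equation}
For $0<\theta_*\le1/6$,
\[
\E'\sup_{0\le\theta\le\theta_*}|\log\det(I_d+\theta G)-\Lambda(\theta)|\le6\theta_* .
\]
\end{lemma}

\begin{proof}
The derivative of $\log\det(I_d+\theta G)$ in $\theta$ is $f_\theta(G)=\tr\{G(I_d+\theta G)^{-1}\}$. Averaging over $G$ and $-G$ gives
\[
-\Lambda'(\theta)=\theta\,\E'\tr\{G^2(I_d-\theta^2G^2)^{-1}\},
\]
which implies (\ref{eq:Lambda}). The set $\{\|G\|\le3\}$ is convex. So by the Brascamp--Lieb inequality \cite{BL}, the conditional variance of a smooth function $f$ is at most $(2/d)\E'\|\nabla f\|_F^2$. Here $\nabla f_\theta=(I_d+\theta G)^{-2}$ has squared Frobenius norm at most $16d$. Therefore $\E'|f_\theta(G)-\Lambda'(\theta)|\le\sqrt{32}<6$, and we integrate over $[0,\theta_*]$.
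\end{proof}

\subsection{Adaptive linear observations}

The next fact is standard.

\begin{lemma}\label{lem:adaptive}
Let $V$ be a standard normal vector in a Euclidean space. A randomised procedure observes at most $n$ adaptively chosen linear functionals of $\sigma V$. The laws of its output for $\sigma=1$ and for $\sigma=\sigma_1\ge1$ are within $\sqrt n\,(\sigma_1^2-1)$ in total variation.
\end{lemma}

\begin{proof}
Replace each functional by its normalised component orthogonal to the previous ones, and skip it if that component vanishes. The original answers can be recovered from the new ones. By induction, given the past, the projection of $V$ on the orthogonal complement of the observed directions is standard normal. The procedure can thus be simulated, without knowing $\sigma$, from $n$ independent $N(0,\sigma^2)$ variables. The divergence between their two joint laws is
\[
\frac n2(\sigma_1^2-1-\log\sigma_1^2)\le\frac n4(\sigma_1^2-1)^2,
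\]
and Pinsker's inequality applies.
\end{proof}

\end{document}
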